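# Error bounds without continuity and a metric for lopsided convergence in optimization under stochastic ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royset and Wets bounded the distance between two minsup problems when the costs are Lipschitz continuous and the ambiguity sets vary in a Lipschitz manner with the decision. We obtain a bound that needs neither assumption. It uses a two-level Hausdorff distance between bifunctions, whose untruncated form equals the largest difference in minsup-values over bounded, nonexpansive, monotone transformations of the cost. In the Lipschitz case we find the optimal constants. The distance yields a metric that characterizes lopsided convergence when the inner space is compact and worst-case costs are locally uniformly bounded above. Under the same boundedness, ancillary-tight lopsided convergence over a separable inner space is metrizable exactly when that space is locally compact. Finally, for distribution functions on $\mathbb R^m$, $m\ge2$, with sufficiently strong exponential moment bounds, we determine the optimal Hölder exponent of the error in terms of the hypo-distance. It is $1/m$ for Lipschitz integrands. For convex Lipschitz integrands it is $2/3$ if $m=2$ and $1/(m-1)$ if $m\ge3$.

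**Key words.** stochastic ambiguity, lopsided convergence, metrization, hypo-distance, rate of convergence, price of robustness

**AMS subject classifications.** 90C15, 90C31, 90C47, 49J53

## 1. Introduction

A decision maker who knows a probability distribution only up to an ambiguity set faces a minsup problem. The cost, the constraints, and the ambiguity set are all approximations in practice, so one needs to know how errors in them reach the solution. Lopsided convergence, introduced in [1] and developed in [8, 16], gives the qualitative answer. Royset and Wets [15, Theorem 5.6] gave a quantitative one: a bound on the truncated Hausdorff distance between the epigraphs of the two worst-case cost functions.

That theorem has three limitations. The ambiguity sets must be Lipschitz continuous in the decision, which excludes models where an investment abruptly reduces ambiguity. The cost must be Lipschitz continuous in the inner variable, and we show that even the mean fails this requirement under the hypo-distance used in [15]. Lastly, the lop-distance of [15, 16] sees only worst-case costs. It therefore neither characterizes lopsided convergence nor locates worst-case distributions.

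This paper addresses all three. Theorem 5.1 bounds the same quantity as [15, Theorem 5.6] without any continuity of the ambiguity sets, and Corollary 5.2 gives the optimal constants in the Lipschitz case. The bound is a distance between the bifunctions themselves, and Theorem 4.2 shows by duality that it is tight. Theorem 4.3 turns it into a metric for lopsided convergence, for compact inner spaces and worst-case costs that are locally uniformly bounded above. The boundedness cannot be omitted. For ancillary-tight convergence over separable spaces, compactness can be relaxed to local compactness and no further. Theorem 5.4 treats expectations and superquantiles of Lipschitz integrands under an exponential moment bound. It determines which Hölder exponents are valid, apart from one borderline value.

Estimates through epigraphical distances go back to [2] and are extended in [13, 14]. The calculus in [14] covers inf-projections, and it is observed there that the rule has no counterpart for sup-projections. Stability results for distributionally robust problems, such as [10, 17], use $\zeta$-metrics or total variation. The hypo-distance between distribution functions is studied further in [5] for estimation purposes.

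Two ideas come from elsewhere. Distances with a sup-inf-sup-inf pattern, and their comparison with suprema over test functions, appear for finite games in [4]; see [6] for Kantorovich–Rubinstein descriptions of one-sided Hausdorff distances. Their connection with lopsided convergence appears to be new. The exponent $1/m$ is known when distribution functions are compared in the uniform norm, by work of Proinov [11] and of Pagès and Panloup [9], who also treat unbounded supports. Our estimate differs in three ways. (i) It uses the hypo-distance, which is smaller than the uniform distance and metrizes weak convergence. (ii) It identifies the restriction that the tails impose on the exponent. (iii) It finds the larger optimal exponents for convex integrands. The proof combines smoothing with the integration by parts behind the Koksma–Hlawka inequality [7].

Section 2 states the problem and the earlier bound. Section 3 treats distribution functions, section 4 constructs the metric, and section 5 derives the error bounds. An appendix contains the extremal distributions.

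## 2. Problem formulation and background

### 2.1. Minsup problems

Let $(Y,d_Y)$ be a metric space. We write $B_\lambda$ for its closed ball of radius $\lambda$ about a fixed centroid, with $B_\infty=Y$. The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and product spaces carry the maximum metric. The excess of $A$ over $A'$ is $\operatorname{exs}(A;A')=\sup_{z\in A}\operatorname{dist}(z,A')$, which is zero for $A=\emptyset$. The truncated Hausdorff distance $\hat d_\rho(A,A')$ is the larger of the two excesses, each computed after intersecting the first set with the centered ball of radius $\rho$.

A *bifunction* $\varphi$ is a real-valued function on a set $\{(x,y):x\in C,\ y\in D(x)\}$, where $C\subset\mathbb R^n$ and all $D(x)\subset Y$ are nonempty. It defines the problem
$$\min_{x\in C}\ \sup_{y\in D(x)}\varphi(x,y),$$
whose optimal value is $\operatorname{minsup}\varphi$. For $x\in C$, put
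$$h(x)=\sup_{y\in D(x)}\varphi(x,y),\qquad H(x)=\{(y,t)\in D(x)\times\mathbb R:\ t\le\varphi(x,y)\},$$
and let $h=\infty$ outside $C$. We call $h$ the *sup-projection*. Primes and superscripts on $\varphi$ carry over to $C,D,h,H$. The quantity to be estimated is
$$\hat d^e_\rho(h,h')=\hat d_\rho(\operatorname{epi}h,\operatorname{epi}h').$$

### 2.2. The earlier bound

Let $C,C'$ be closed. Suppose that $\varphi,\varphi'$ are restrictions of $\varphi_0,\varphi_0':\mathbb R^n\times Y\to\mathbb R$, and that $D,D'$ are restrictions of mappings $D_0,D_0'$ on $\mathbb R^n$ with nonempty closed values. Set
$$\varepsilon_C=\hat d_\rho(C,C'),\qquad \varepsilon_\varphi=\sup_{\rho\mathbb B\times B_\lambda}|\varphi_0-\varphi_0'|,\qquad \varepsilon_D=\sup_{x\in\rho\mathbb B}\hat d_\lambda(D_0(x),D_0'(x)).$$
Assume the following, with $\rho^*\ge\rho+\varepsilon_C$ and $\lambda^*>\lambda+\max\{\gamma\rho^*,\varepsilon_D\}$.

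- (A1) $\varphi_0,\varphi_0'$ are $\kappa_1$-Lipschitz in $x$ on $\rho^*\mathbb B\times B_\lambda$ and $\kappa_2$-Lipschitz in $y$ on $\rho^*\mathbb B\times B_{\lambda^*}$.
- (A2) $D_0,D_0'$ are $\gamma$-Lipschitz on $\rho^*\mathbb B$ in the Hausdorff distance.
- (A3) For $x\in\rho^*\mathbb B$, the problems $\max_{D_0(x)}\varphi_0(x,\cdot)$ and $\max_{D_0'(x)}\varphi_0'(x,\cdot)$ have solutions in $B_\lambda$ and values in $[-\lambda,\lambda]$.

With one value of $\kappa_2$ used in both terms, the conclusion of [15, Theorem 5.6] reads
$$\hat d^e_\rho(h,h')\le\varepsilon_\varphi+\max\big\{1,\kappa_1+\max\{1,\kappa_2\}\gamma\big\}\,\varepsilon_C+\max\{1,\kappa_2\}\,\varepsilon_D.\tag{1}$$

### 2.3. Distribution functions

In a *distribution-based* formulation, $Y$ is the compact space of upper semicontinuous functions from $\mathbb R^m$ to $[0,1]$ under the hypo-distance
$$d^h(F,G)=\int_0^\infty\max_{|\xi|\le\rho,\ |t|\le\rho}\big|\operatorname{dist}((\xi,t),\operatorname{hypo}F)-\operatorname{dist}((\xi,t),\operatorname{hypo}G)\big|\,e^{-\rho}\,d\rho .$$
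Let $F,G$ be distribution functions and $\mathbf 1=(1,\dots,1)$. Consider the inequalities
$$F(\xi)\le G(\xi+\eta\mathbf 1)+\eta,\qquad G(\xi)\le F(\xi+\eta\mathbf 1)+\eta.\tag{2}$$
We use two consequences of [15, Theorem 3.5].

- For $\rho\ge1$, (2) holds on $\rho\mathbb B$ with $\eta=e^\rho d^h(F,G)$.
- If (2) holds on all of $\mathbb R^m$, then $d^h(F,G)\le\sqrt m\,\eta$.

## 3. Estimates for distribution functions

For $a>0$ and $K>1$, let $S(a,K)$ be the set of distribution functions $F$ on $\mathbb R^m$ with $\int e^{a|\xi|}\,dF\le K$. Throughout, $\Psi$ is one of the two classes of integrands below and $\theta$ is the associated exponent.

| Class $\Psi$ | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| 1-Lipschitz functions | $1$ | $1/2$ | $1/m$ |
| convex 1-Lipschitz functions | $1$ | $2/3$ | $1/(m-1)$ |

**Theorem 3.1 (expectations and the hypo-distance).**

(i) *If $0<\beta\le\theta$ and $\beta<a/(1+a)$, there is $c=c(m,a,K,\beta)$ such that*
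$$\Big|\int\psi\,dF-\int\psi\,dG\Big|\le c\,d^h(F,G)^\beta\qquad\text{for all }\psi\in\Psi\text{ and }F,G\in S(a,K).$$

(ii) *If $\beta>\min\{\theta,a/(1+a)\}$, there is no such constant.*

Thus $\theta$ is the optimal exponent whenever $a/(1+a)>\theta$. We do not settle the borderline case $\beta=a/(1+a)\le\theta$.

*Proof.* Part (ii) is proved in the appendix. For (i), assume $\psi(0)=0$ and $\delta=d^h(F,G)>0$. The constant $c$ may change from line to line.

Take a smooth partition of unity $\chi_k=\chi(\cdot-k)\ge0$, $k\in\mathbb Z^m$, with $\chi_k$ supported in $Q_k=k+[-1,1]^m$. Put
$$I_k=\int\chi_k\psi\,d(F-G),\qquad\mu_k=e^{-a|k|},\qquad\eta_k=\delta e^{|k|+2\sqrt m}.$$
Both distributions give $Q_k$ mass at most $c\mu_k$. We claim that
$$|I_k|\le c(1+|k|)\,\mu_k(\eta_k/\mu_k)^\beta.\tag{3}$$
Summing (3) over $k$ proves (i), because $\beta-a(1-\beta)<0$. If $\eta_k>\mu_k$, then (3) follows from the mass bound. So let $\eta:=\eta_k\le\mu_k$.

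*Step 1: integration by parts.* For a continuous function $w$, let $\|w\|_k$ be the supremum of the $(m-1)$-dimensional integrals of $|w|$ over the sections $Q_k\cap\{\xi_i=t\}$, taken over all $i$ and $t$. For $m=1$, this means $\sup_{Q_k}|w|$.

For $\xi\in Q_k$, apply (2) at $\xi$ and at $\xi-\eta\mathbf 1$. Both points have norm at most $|k|+2\sqrt m$. With $F_i$ denoting the marginals of $F$, we obtain
$$|F(\xi)-G(\xi)|\le\eta+F(\xi+\eta\mathbf 1)-F(\xi-\eta\mathbf 1)\le\eta+\sum_{i=1}^m\big[F_i(\xi_i+\eta)-F_i(\xi_i-\eta)\big].$$
Each bracket integrates to $2\eta$ over $\xi_i\in\mathbb R$.

Write $\partial=\partial_1\cdots\partial_m$. A smooth function $u$ supported in $Q_k$ satisfies $u(\zeta)=(-1)^m\int_{\xi\ge\zeta}\partial u(\xi)\,d\xi$. Fubini's theorem then gives
$$\Big|\int u\,d(F-G)\Big|\le\int_{Q_k}|F-G|\,|\partial u|\,d\xi\le2(m+1)\,\eta\,\|\partial u\|_k.\tag{4}$$

*Step 2: smoothing.* Fix a smooth probability density $\vartheta$ supported in $\mathbb B$. For $\sigma\in(0,1]$, put $\vartheta_\sigma=\sigma^{-m}\vartheta(\cdot/\sigma)$, $f=\psi*\vartheta_\sigma$, and $\psi_\sigma=f*\vartheta_\sigma$. Then $|\psi-\psi_\sigma|\le2\sigma$, and the derivatives of $\psi_\sigma$ of order $j\in\{1,\dots,m\}$ are bounded by $c\sigma^{1-j}$. We show that
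$$\|\partial(\chi_k\psi_\sigma)\|_k\le c(1+|k|)\,\sigma^{1-1/\theta}.\tag{5}$$

When $\theta=1/m$, this follows from the Leibniz rule. Now let $\psi$ be convex and $m\ge2$. The Leibniz terms with at most $m-1$ derivatives on $\psi_\sigma$ are bounded by $c(1+|k|)\sigma^{2-m}$, which suffices. It remains to bound $\|\partial\psi_\sigma\|_k$.

Both $f$ and $\psi_\sigma$ are smooth, convex, and 1-Lipschitz. Any such function $g$ satisfies
$$|\partial_p\partial_qg|\le(\partial_p^2g)^{1/2}(\partial_q^2g)^{1/2},\qquad\int_{\mathbb R}\partial_p^2g\,d\xi_p\le2.$$

Suppose $m\ge3$, and consider a section $\xi_i=t$. Choose distinct indices $p,q$ different from $i$. Since $|\partial_p\partial_qf|\le(\partial_p^2f+\partial_q^2f)/2$, the integral of $|\partial_p\partial_qf|$ over any translate of the section is at most $2^{m-1}$. Placing the other $m-2$ derivatives on the second factor $\vartheta_\sigma$ gives a kernel with $L^1$ norm at most $c\sigma^{2-m}$. Hence $\|\partial\psi_\sigma\|_k\le c\sigma^{2-m}$.

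Suppose $m=2$. On a section $\xi_1=t$, the Cauchy–Schwarz inequality gives
$$\int|\partial_1\partial_2\psi_\sigma|\,d\xi_2\le\Big(\int\partial_1^2\psi_\sigma\,d\xi_2\Big)^{1/2}\Big(\int\partial_2^2\psi_\sigma\,d\xi_2\Big)^{1/2}\le(c/\sigma)^{1/2}\sqrt2 .$$
The sections $\xi_2=t$ are treated in the same way. This proves (5).

*Step 3: choice of scale.* By (4) and (5),
$$|I_k|\le c\sigma\mu_k+c(1+|k|)\,\eta\,\sigma^{1-1/\theta}.$$
The choice $\sigma=(\eta/\mu_k)^\theta$ gives (3), since $\eta\le\mu_k$ and $\beta\le\theta$. ∎

## 4. Lopsided convergence and its metric

### 4.1. Definitions

We express [15, Definition 4.1] through the sets $H(x)$, using inner and outer set limits. Universally quantified sequences may be indexed by any infinite subset of $\mathbb N$.

**Definition 4.1 (lopsided convergence).** The bifunctions $\varphi^\nu$ *lop-converge* to $\varphi$ if the following hold.

- (L1) Whenever $x^\nu\in C^\nu\to x$, we have $H(x)\subset\operatorname{Liminf}H^\nu(x^\nu)$ if $x\in C$, and $h^\nu(x^\nu)\to\infty$ if $x\notin C$.
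- (L2) For each $x\in C$, there are $x^\nu\in C^\nu\to x$ with $\operatorname{Limsup}H^\nu(x^\nu)\subset H(x)$.

The convergence is *ancillary-tight* if the sequences in (L2) can be chosen with this further property: for each $\varepsilon>0$, some compact $B\subset Y$ satisfies $\sup_{D^\nu(x^\nu)\cap B}\varphi^\nu(x^\nu,\cdot)\ge h^\nu(x^\nu)-\varepsilon$ for large $\nu$.

The last property is automatic for compact $Y$. When $h(x)<\infty$, it is equivalent to
$$\limsup h^\nu(x^\nu)\le h(x).\tag{6}$$
Indeed, (L2) bounds the upper limit of the suprema over a compact set by $h(x)$. Conversely, take a nearly maximizing $y\in D(x)$ and let $B$ consist of $y$ and the approximating points supplied by (L1).

We call $\varphi$ *regular* if the following hold.

- For every $x\in C$, the set $H(x)$ is closed and $h(x)<\infty$.
- Whenever $x^\nu\in C\to x$, we have $H(x)\subset\operatorname{Liminf}H(x^\nu)$ if $x\in C$, and $h(x^\nu)\to\infty$ if $x\notin C$.

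We will see that for compact $Y$ every lop-limit is regular.

For $\rho,\lambda\in[0,\infty]$, define
$$\Delta^+_{\rho,\lambda}(\varphi,\varphi')=\sup_{\substack{x\in C\cap\rho\mathbb B\\ h(x)\le\rho}}\ \inf_{x'\in C'}\max\Big\{|x-x'|,\ \operatorname{exs}\big(H'(x')\cap(B_\lambda\times[-\rho,\infty));\,H(x)\big)\Big\},$$
where an empty supremum is zero. The *two-level distance* is
$$\Delta_{\rho,\lambda}(\varphi,\varphi')=\max\{\Delta^+_{\rho,\lambda}(\varphi,\varphi'),\ \Delta^+_{\rho,\lambda}(\varphi',\varphi)\}.$$
We abbreviate $\Delta_{\rho,\infty}$ to $\Delta_\rho$, and likewise for $\Delta^+$. The distance is small when each decision in one problem has a nearby decision in the other whose adversary can do little more. The matching decision need not be the same point, and only one excess is measured at each match.

### 4.2. Duality

Let $\mathcal T$ consist of the bounded 1-Lipschitz functions $T:\mathbb R^n\times Y\times\mathbb R\to\mathbb R$ that are nondecreasing in the last variable $t$. Put
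$$v_T(\varphi)=\inf_{x\in C}\sup_{y\in D(x)}T(x,y,\varphi(x,y))=\inf_{x\in C}\sup_{H(x)}T(x,\cdot).$$
For finite $\rho$, let $\mathcal T_\rho$ consist of those $T\in\mathcal T$ that take values in $[0,1]$, equal $1$ when $|x|\ge\rho$ or $t\ge\rho$, and depend only on $x$ in the region $t\le-\rho$. These classes increase with $\rho$. Define the pseudometrics
$$d^*_\rho(\varphi,\varphi')=\sup_{T\in\mathcal T_\rho}|v_T(\varphi)-v_T(\varphi')|,\qquad d^*(\varphi,\varphi')=\int_0^\infty d^*_\rho(\varphi,\varphi')\,e^{-\rho}\,d\rho .$$

**Theorem 4.2 (duality).** *For any metric space $Y$ and any bifunctions $\varphi,\varphi'$,*
$$\Delta_\infty(\varphi,\varphi')=\sup_{T\in\mathcal T}|v_T(\varphi)-v_T(\varphi')|.$$
*For finite $\rho$, we have $d^*_\rho\le\Delta_\rho$ and $\min\{1,\Delta_\rho\}\le d^*_{\rho+1}$. Consequently,*
$$e^{-\rho-1}\min\{1,\Delta_\rho\}\le d^*\le\Delta_\rho+e^{-\rho}.\tag{7}$$

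*Proof.* Let $T\in\mathcal T_\rho$, $\eta>\Delta^+_\rho(\varphi,\varphi')$, $x\in C$, and $s=\sup_{H(x)}T(x,\cdot)$. We show that $v_T(\varphi')\le s+\eta$. If $|x|>\rho$ or $h(x)>\rho$, then $s=1$ and the inequality is clear.

Otherwise, choose $x'$ as in the definition of $\Delta^+_\rho$, and let $(y',t')\in H'(x')$. If $t'\ge-\rho$, this point is within $\eta$ of $H(x)$, so $T(x',y',t')\le s+\eta$. If $t'<-\rho$, take any $(y,t)\in H(x)$ with $t\le-\rho$. Then $T(x',y',t')=T(x',y,t)\le s+\eta$. By symmetry, $d^*_\rho\le\Delta_\rho$.

For the reverse inequality, fix $\bar x\in C\cap\rho\mathbb B$ with $h(\bar x)\le\rho$. Put $A=H(\bar x)\cup(Y\times(-\infty,-\rho-1])$ and
$$T(x,y,t)=\min\big\{1,\ \max\{|x-\bar x|,\operatorname{dist}((y,t),A)\}\big\}.$$
The set $A$ is stable under decreasing $t$ and lies in $Y\times(-\infty,\rho]$. Hence $T\in\mathcal T_{\rho+1}$, and $v_T(\varphi)=0$. For $t\ge-\rho$, replacing $A$ by $H(\bar x)$ does not change $T$. So $v_T(\varphi')$ is at least the smaller of $1$ and the infimum that defines $\Delta^+_\rho$ at $\bar x$. Taking the supremum over $\bar x$ and using symmetry gives $\min\{1,\Delta_\rho\}\le d^*_{\rho+1}$.

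For $\rho=\infty$, the first argument applies to all $T\in\mathcal T$, with no case distinctions. The second applies with $A=H(\bar x)$ and with the cap $1$ replaced by an arbitrarily large number. Finally, (7) follows because $d^*_\rho$ is nondecreasing in $\rho$ and bounded by $1$. ∎

### 4.3. Metrization

We say that worst-case costs are *locally uniformly bounded above* if
$$\limsup_{\nu\to\infty}\ \sup_{x\in C^\nu\cap\rho\mathbb B}h^\nu(x)<\infty\qquad\text{for every finite }\rho.\tag{8}$$

**Theorem 4.3 (metric for lopsided convergence).** *The function $d^*$ is a metric on the regular bifunctions. For arbitrary bifunctions $\varphi,\varphi^\nu$, consider the following statements.*

(a) *$\varphi$ is regular and $d^*(\varphi^\nu,\varphi)\to0$.*

(b) *For some $M^\nu\to\infty$, the restrictions of $\varphi^\nu$ to the decisions with $h^\nu(x)\le M^\nu$ lop-converge ancillary-tightly to $\varphi$. The value $M^\nu=\infty$ is allowed.*

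*Then (a) implies (b), and the two are equivalent if $Y$ is compact. In particular, if $Y$ is compact and (8) holds, then $\varphi^\nu$ lop-converges to $\varphi$ if and only if (a) holds.*

*Proof.* **(a) implies (b).** By (7), $\Delta_\rho(\varphi^\nu,\varphi)\to0$ for each finite $\rho$. We can therefore choose $\rho^\nu\to\infty$ and $\eta^\nu\to0$ with $\Delta_{\rho^\nu}(\varphi^\nu,\varphi)<\eta^\nu$ for large $\nu$. Set $M^\nu=\rho^\nu$.

Let $x\in C$. For large $\nu$, there is $x^\nu\in C^\nu$ within $\eta^\nu$ of $x$ such that every point of $H^\nu(x^\nu)$ with $t\ge-\rho^\nu$ is within $\eta^\nu$ of $H(x)$. Hence
$$h^\nu(x^\nu)\le\max\{h(x)+\eta^\nu,-\rho^\nu\}.$$
So $x^\nu$ survives the restriction for large $\nu$, and (6) holds. Since $H(x)$ is closed, (L2) follows.

Next, let $x^\nu\in C^\nu\to x$ with $h^\nu(x^\nu)\le\rho^\nu$. For large $\nu$, there is $z^\nu\in C$ within $\eta^\nu$ of $x^\nu$ such that every point of $H(z^\nu)$ with $t\ge-\rho^\nu$ is within $\eta^\nu$ of $H^\nu(x^\nu)$. If $x\in C$, regularity gives
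$$H(x)\subset\operatorname{Liminf}H(z^\nu)\subset\operatorname{Liminf}H^\nu(x^\nu).$$
If $x\notin C$, then $h(z^\nu)\to\infty$ and $h(z^\nu)\le\max\{h^\nu(x^\nu)+\eta^\nu,-\rho^\nu\}$, so $h^\nu(x^\nu)\to\infty$. This proves (L1).

**Separation.** Let $\varphi,\varphi'$ be regular with $d^*(\varphi,\varphi')=0$, and let $x\in C$. The construction for (L2), applied with $\varphi^\nu=\varphi'$, gives $x^\nu\in C'\to x$ with $h'(x^\nu)$ bounded above and $\operatorname{Limsup}H'(x^\nu)\subset H(x)$. Regularity of $\varphi'$ gives $x\in C'$ and $H'(x)\subset H(x)$. By symmetry, $\varphi=\varphi'$.

**(b) implies (a) for compact $Y$.** The restriction does not change $v_T(\varphi^\nu)$ when $T\in\mathcal T_\rho$ and $M^\nu\ge\rho$. We may thus assume that $\varphi^\nu$ itself lop-converges to $\varphi$.

We first prove regularity. For $x\in C$, the sequence in (L2) has $H^\nu(x^\nu)\to H(x)$, so $H(x)$ is closed. If $h(x)=\infty$, compactness would give a $y$ with $(y,t)\in H(x)$ for all $t$, which is impossible. Thus $h(x)<\infty$, and (6) holds.

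Let $z_k\in C\to x$, and let $z_k^\nu\to z_k$ be the sequences given by (L2). If the second condition for regularity fails, then along a subsequence of $k$ one of the following occurs.

- $x\notin C$ and $h(z_k)\le M$ for some $M$. Then $h^\nu(z_k^\nu)\le M+1$ for each such $k$ and all large $\nu$.
- $x\in C$ and a fixed closed ball of positive radius about a point of $H(x)$ misses $H(z_k)$. The ball is compact, so it misses $H^\nu(z_k^\nu)$ for each such $k$ and all large $\nu$.

In either case, a diagonal sequence $z_k^{\nu_k}\to x$ contradicts (L1).

Now fix $T\in\mathcal T_\rho$. Suppose that $v_T(\varphi^\nu)\to s<1$ along a subsequence, and choose $x^\nu\in C^\nu$ with $\sup_{H^\nu(x^\nu)}T(x^\nu,\cdot)\to s$. Eventually $|x^\nu|\le\rho$ and $h^\nu(x^\nu)\le\rho$. By (L1), a cluster point $x$ belongs to $C$ and satisfies $\sup_{H(x)}T(x,\cdot)\le s$. Hence $\liminf v_T(\varphi^\nu)\ge v_T(\varphi)$.

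For the opposite bound, take $x\in C$, the sequence $x^\nu$ in (L2), and any $(y^\nu,t^\nu)\in H^\nu(x^\nu)$. By (6), $t^\nu$ is bounded above. So every subsequence has a further subsequence along which either $(y^\nu,t^\nu)$ converges to a point of $H(x)$, or $t^\nu\le-\rho$. In the latter case, $T(x^\nu,y^\nu,t^\nu)=T(x^\nu,y,t)$ for any fixed $(y,t)\in H(x)$ with $t\le-\rho$. In both cases, the upper limit of $T(x^\nu,y^\nu,t^\nu)$ is at most $\sup_{H(x)}T(x,\cdot)$. It follows that $v_T(\varphi^\nu)\to v_T(\varphi)$.

The uniform distance between two members of $\mathcal T_\rho$ equals their uniform distance on the compact set $\rho\mathbb B\times Y\times[-\rho,\rho]$. By the Arzelà–Ascoli theorem, $\mathcal T_\rho$ is totally bounded. Since $v_T$ is 1-Lipschitz in $T$, we get $d^*_\rho(\varphi^\nu,\varphi)\to0$. Dominated convergence gives (a).

Finally, under (8), every bounded sequence $x^\nu\in C^\nu$ eventually survives the restriction in (b). The restriction then has no effect on Definition 4.1. ∎

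The lop-distance of [15, 16] has no such property. It vanishes between the bifunctions $y$ and $1-y$ on $\mathbb R^n\times[0,1]$, because they have the same sup-projection.

**Example 1: Condition (8) cannot be omitted.** Let $n=1$, $Y=\{1,2\}$, and $\varphi=0$ on $\{0\}\times Y$. Obtain $\varphi_{k,j}$ by adding the point $(1/k,1)$ to the domain, with value $j$. All these bifunctions are regular, and for each $k$, $\varphi_{k,j}$ lop-converges to $\varphi$ as $j\to\infty$. If lop-convergence came from a metric, some diagonal sequence $\varphi_{k,j(k)}$ would lop-converge to $\varphi$. But every such sequence violates (L1) along $x^k=1/k$.

The next result parallels the classical role of local compactness for set convergence; see [3].

**Corollary 4.4 (noncompact inner spaces).** *Let $Y$ be separable. The following are equivalent.*

(i) *$Y$ is locally compact.*

(ii) *There is a metric on the regular bifunctions whose convergence agrees with ancillary-tight lop-convergence for all sequences satisfying (8).*

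*Proof.* Under (i), the one-point compactification $Y\cup\{\infty\}$ is metrizable. Extend each regular $\varphi$ by $\varphi(x,\infty)=h(x)$. This adds $\{\infty\}\times(-\infty,h(x)]$ to $H(x)$ and preserves $h$ and regularity. Condition (L1) is unchanged, since it already implies $\liminf h^\nu(x^\nu)\ge h(x)$. Condition (L2) for the extensions is (L2) together with (6). By Theorem 4.3, the distance $d^*$ between extensions is the required metric.

Conversely, suppose $y_0$ has no compact neighborhood, and fix $z\ne y_0$. For each $k$, there is a sequence $(y_{k,j})_j$ within $1/k$ of $y_0$ that has no cluster point. Let $\varphi_{k,j}=0$ on $\{0\}\times\{z,y_{k,j}\}$ and $\varphi=0$ on $\{(0,z)\}$. For each $k$, $\varphi_{k,j}$ lop-converges ancillary-tightly to $\varphi$ as $j\to\infty$. Every diagonal sequence violates (L2), because $y_{k,j(k)}\to y_0$. All these sequences satisfy (8), so (ii) fails. ∎

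## 5. Error bounds and solution estimates

### 5.1. General bifunctions

Fix $\rho\in[0,\infty)$ and $\lambda\in[0,\infty]$. The domains of $\varphi$ and $\varphi'$ are *$(r,s)$-close* if, for every $x\in C\cap\rho\mathbb B$, there is $x'\in C'$ with
$$|x-x'|\le r,\qquad\operatorname{exs}(D'(x')\cap B_\lambda;D(x))\le s,$$
and the same holds with the two problems interchanged.

The two problems are *localized on $\rho^*\mathbb B$* if, at feasible decisions in this ball, intersecting the ambiguity sets with $B_\lambda$ does not change $h$ or $h'$. This is automatic when $\lambda=\infty$, and it follows from (A3).

**Theorem 5.1 (bound without continuity).** *Let $Y$ be any metric space and let $\varphi,\varphi'$ be any bifunctions.*

(i) *If the problems are localized on $\rho^*\mathbb B$ for some $\rho^*>\rho+\Delta_{\rho,\lambda}(\varphi,\varphi')$, then*
$$\hat d^e_\rho(h,h')\le\Delta_{\rho,\lambda}(\varphi,\varphi').$$
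*For $\lambda=\infty$, this inequality needs no assumption.*

(ii) *Let the domains be $(r,s)$-close. Let $\rho^*\ge\rho+r$ and $\lambda^*>\lambda+s$, with $\lambda^*=\infty$ if $\lambda=\infty$. Suppose that $\omega:\mathbb R_+^2\to\mathbb R_+$ is continuous and nondecreasing, and that*
$$|\varphi(x,y)-\varphi'(x',y')|\le\omega\big(|x-x'|,d_Y(y,y')\big)$$
*for all points of the respective domains that lie in $\rho^*\mathbb B\times B_{\lambda^*}$. Then*
$$\Delta_{\rho,\lambda}(\varphi,\varphi')\le\max\{r,s,\omega(r,s)\}.$$
*If the problems are also localized on $\rho^*\mathbb B$, then*
$$\hat d^e_\rho(h,h')\le\max\{r,\omega(r,s)\}.$$

We do not require $\omega(0,0)=0$, so $\omega$ can include an error in the cost.

*Proof.* (i) Let $\Delta_{\rho,\lambda}<\eta<\rho^*-\rho$, and let $(x,t)\in\operatorname{epi}h$ with $|x|,|t|\le\rho$. Choose $x'\in C'\cap\rho^*\mathbb B$ as in the definition of $\Delta^+_{\rho,\lambda}$. Every $y'\in D'(x')\cap B_\lambda$ satisfies either $\varphi'(x',y')<-\rho$ or $\varphi'(x',y')\le h(x)+\eta$. By localization, $h'(x')\le t+\eta$. So $(x',t+\eta)$ is a point of $\operatorname{epi}h'$ within $\eta$ of $(x,t)$. Interchange the problems and let $\eta$ decrease to $\Delta_{\rho,\lambda}$. If $\lambda=\infty$, take $\rho^*=\infty$; the case $\Delta_\rho=\infty$ is trivial.

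(ii) Let $x\in C\cap\rho\mathbb B$, and take $x'$ from the definition of closeness. For $y'\in D'(x')\cap B_\lambda$ and small $\varepsilon>0$, there is $y\in D(x)\cap B_{\lambda^*}$ with $d_Y(y,y')\le s+\varepsilon$. Then
$$\varphi'(x',y')\le\varphi(x,y)+\omega(r,s+\varepsilon).$$
Consequently, $(y',t')\in H'(x')$ implies $(y,t'-\omega(r,s+\varepsilon))\in H(x)$. Letting $\varepsilon\to0$ and using symmetry gives the first bound. Under localization, the displayed inequality also gives $h'(x')\le h(x)+\omega(r,s)$. The second bound follows as in (i). ∎

**Corollary 5.2 (optimal constants under Lipschitz continuity).** *In the setting of section 2.2, (A1)–(A3) imply*
$$\hat d^e_\rho(h,h')\le\max\big\{\varepsilon_C,\ \varepsilon_\varphi+(\kappa_1+\kappa_2\gamma)\varepsilon_C+\kappa_2\varepsilon_D\big\}.\tag{9}$$
*This bound never exceeds (1), and it is attained for all nonnegative values of the six parameters.*

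*Alternatively, let $\lambda=\lambda^*=\infty$ and take the suprema in $\varepsilon_\varphi$ and $\varepsilon_D$ over $x\in\rho^*\mathbb B$. Then (9) holds without (A3) and without any continuity of $\varphi_0'$ or $D_0'$. In this case the right side of (1) also bounds $\Delta_\rho(\varphi,\varphi')$.*

*Proof.* Let $h_0,h_0'$ be the sup-projections before restriction to $C,C'$. For $x\in C\cap\rho\mathbb B$, choose $x'\in C'$ with $|x-x'|\le\varepsilon_C$. Take a maximizer $y'\in D_0'(x')\cap B_\lambda$. Replace $x'$ by $x$, and then move $y'$ to a nearly closest point of $D_0'(x)$. This gives
$$h_0'(x')\le h_0'(x)+(\kappa_1+\kappa_2\gamma)\varepsilon_C.$$
Next take a maximizer in $D_0'(x)\cap B_\lambda$. Replace $\varphi_0'$ by $\varphi_0$, and then move the maximizer to a nearly closest point of $D_0(x)$. This gives
$$h_0'(x)\le h_0(x)+\varepsilon_\varphi+\kappa_2\varepsilon_D.$$
Combining the two inequalities and using symmetry proves (9). The comparison with (1) is immediate.

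For equality, let $n=1$, $Y=\mathbb R$, $C=\{0\}$, $C'=\{\varepsilon_C\}$, and
$$\varphi_0=\kappa_1x+\kappa_2y,\qquad\varphi_0'=\varphi_0+\varepsilon_\varphi,\qquad D_0(x)=\{\gamma x\},\qquad D_0'(x)=\{\gamma x+\varepsilon_D\}.$$
Take $\rho\ge\varepsilon_C$ and $\lambda$ large. The distance from $(0,0)\in\operatorname{epi}h$ to $\operatorname{epi}h'$ equals the right side of (9).

In the alternative setting, the domains are $(\varepsilon_C,\varepsilon_D+\gamma\varepsilon_C)$-close, and $\omega(r,s)=\varepsilon_\varphi+\kappa_1r+\kappa_2s$ is admissible. Both facts use only the Lipschitz continuity of $D_0$ and $\varphi_0$. Now apply Theorem 5.1(ii). ∎

The two-level distance also controls the inner solutions, which the sup-projections do not determine.

**Corollary 5.3 (minsup-points and worst cases).** *Let $\varepsilon\ge0$. Suppose that $v=\operatorname{minsup}\varphi$ and $v'=\operatorname{minsup}\varphi'$ lie in $(-\rho+\varepsilon,\rho-\varepsilon)$ and are unchanged when decisions are confined to $\rho\mathbb B$. Then*
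$$|v-v'|\le\hat d^e_\rho(h,h')\le\Delta_\rho(\varphi,\varphi').$$
*Moreover, let $\eta>\Delta_\rho(\varphi,\varphi')$, and let $x\in\rho\mathbb B$ satisfy $h(x)\le v+\varepsilon$. Then there is $x'$ within $\eta$ of $x$ with $h'(x')\le v'+\varepsilon+2\eta$, such that every $\varepsilon$-maximizer of $\varphi'(x',\cdot)$ is within $\eta$ of a $(2\varepsilon+2\eta)$-maximizer of $\varphi(x,\cdot)$.*

*Proof.* If $z\in\rho\mathbb B$ and $h(z)\le\rho$, then $(z,h(z))$ lies in the truncated epigraph, so $v'\le h(z)+\hat d^e_\rho(h,h')$. Taking the infimum over $z$, using symmetry, and applying Theorem 5.1(i) proves the first claim.

Choose $x'$ as in the definition of $\Delta^+_\rho$. Then $h'(x')\le h(x)+\eta\le v'+\varepsilon+2\eta$. An $\varepsilon$-maximizer $y'$ has $\varphi'(x',y')\ge v'-\varepsilon>-\rho$. Hence some $y\in D(x)$ within $\eta$ of $y'$ satisfies
$$\varphi(x,y)\ge v'-\varepsilon-\eta\ge h(x)-2\varepsilon-2\eta.\qquad∎$$

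### 5.2. Distribution-based formulations

For $\alpha\in[0,1)$, the superquantile of a cost $\psi(x,\cdot)$ under $F$ is given by the formula of [12]:
$$R_\alpha(x,F)=\inf_{\tau\in\mathbb R}\Big\{\tau+\frac1{1-\alpha}\int\max\{0,\psi(x,\xi)-\tau\}\,dF(\xi)\Big\}.$$
For $\alpha=0$, it is the expectation.

**Theorem 5.4 (rates in the hypo-distance).** *Let $\varphi,\varphi'$ be restrictions of $R_\alpha$ to domains that are $(r,s)$-close with $\lambda=\infty$, and let all ambiguity sets lie in $S(a,K)$. Suppose that, for some $L>0$ and all $x,x'\in(\rho+r)\mathbb B$,*
$$\psi(x,\cdot)/L\in\Psi,\qquad|\psi(x,\xi)-\psi(x',\xi)|\le L(1+|\xi|)\,|x-x'|.$$
*If $0<\beta\le\theta$ and $\beta<a/(1+a)$, then*
$$\hat d^e_\rho(h,h')\le\max\Big\{r,\ \frac{cL}{1-\alpha}\,(r+s^\beta)\Big\},\qquad c=c(m,a,K,\beta).$$
*The larger of this bound and $s$ bounds $\Delta_\rho(\varphi,\varphi')$. No such estimate holds for $\beta>\min\{\theta,a/(1+a)\}$, even with $r=0$ and $\alpha=0$.*

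*Proof.* For every $\tau$, the function $\max\{0,\psi(x,\cdot)-\tau\}/L$ belongs to $\Psi$. Also, $\int(1+|\xi|)\,dF\le1+K/a$ on $S(a,K)$. Theorem 3.1(i) therefore gives
$$|R_\alpha(x,F)-R_\alpha(x',G)|\le\frac{cL}{1-\alpha}\big(|x-x'|+d^h(F,G)^\beta\big).$$
Now apply Theorem 5.1(ii).

For the last claim, take $C=C'=\{0\}$, $D(0)=\{F\}$, and $D'(0)=\{G\}$, with $F,G,\psi$ from Theorem 3.1(ii). After interchanging $F$ and $G$ if necessary and adding a constant to $\psi$, we have $h(0)=0\le h'(0)$. The domains are $(0,d^h(F,G))$-close, and $\hat d^e_\rho(h,h')\ge|\int\psi\,d(F-G)|$. ∎

### 5.3. Examples

**Example 2: Information acquired at a threshold.** Let $C=C'=[0,1]$, and let $S_0\subsetneq S_1$ be nonempty compact subsets of $Y$. For $b\in(0,1)$, put $D(x)=S_1$ if $x<b$ and $D(x)=S_0$ if $x\ge b$. Define $D'$ in the same way with a threshold $b'\in(0,1)$, $b'\ne b$. Let both problems use the same globally Lipschitz cost.

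Condition (A2) fails. Moreover, for large $\rho$ and $\lambda$, the quantity $\varepsilon_D$ equals the Hausdorff distance between $S_0$ and $S_1$, however close $b'$ is to $b$. Yet the domains are $(|b-b'|,0)$-close: match $x<b$ with itself and $x\ge b$ with $\max\{x,b'\}$. Theorem 5.1 gives
$$\hat d^e_\rho(h,h')\le\max\{1,\kappa_1\}\,|b-b'|.$$

**Example 3: Price of robustness.** In Theorem 5.4, let $C=C'$ and $D(x)=\{F_0\}$, where $F_0\in S(a,K)$. Let
$$D'(x)=\{F\in S(a,K):\ d^h(F,F_0)\le\varepsilon(x)\},$$
where $\varepsilon(\cdot)$ is an arbitrary function with values in $[0,s]$. The domains are $(0,s)$-close. Under the conditions of Corollary 5.3, the price of robustness $v'-v$ is at most $cLs^\beta/(1-\alpha)$.

For convex Lipschitz integrands with two uncertain parameters and $a>2$, the price is thus $O(s^{2/3})$. With $m\ge3$ parameters and $a>1/(m-2)$, it is $O(s^{1/(m-1)})$. By Theorem 3.1(ii), these exponents cannot be improved uniformly over $F_0$ and $\psi$.

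## Appendix. Proof of Theorem 3.1(ii)

By monotonicity of $F$,
$$\operatorname{dist}((\xi,t),\operatorname{hypo}F)=\inf_{\zeta\ge\xi}\max\{|\zeta-\xi|,\ t-F(\zeta)\}.$$
Hence $d^h(F,G)\le\|F-G\|_\infty$. If $F=G$ on $\{\xi_1\ge-R\}$, the same formula gives $d^h(F,G)\le e^{-R}\|F-G\|_\infty$.

*Tails.* For large $R$, let $p=(K-1)e^{-a(R+1)}$. Let $F$ place mass $p$ at $(-R,0,\dots,0)$, and let $G$ place mass $p$ at $(-R-1,0,\dots,0)$. Put the remaining mass of each at the origin. Both distributions belong to $S(a,K)$, and
$$d^h(F,G)\le pe^{-R}=O(p^{(1+a)/a}).$$
The expectations of $\psi(\xi)=\xi_1$ differ by $p$. This excludes $\beta>a/(1+a)$ for both classes and settles the case $m=1$.

It remains to exclude $\beta>\theta$ when $m\ge2$. The constructions below depend on an integer $N\to\infty$ and are supported in $[-m,m]^m$. Mixing both distributions with the point mass at the origin, with fixed weights, places them in $S(a,K)$. This preserves (2) and upper bounds on $\|F-G\|_\infty$, and it multiplies differences of expectations by a fixed positive number.

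*Lipschitz integrands.* Put $g(\xi)=\prod_i\sin(2\pi N\xi_i)$. Let $F$ and $G$ have densities $1$ and $1+g$ on $[0,1]^m$. Then $\|F-G\|_\infty\le N^{-m}$. The expectations of the 1-Lipschitz function $g/(2\pi N\sqrt m)$ differ by $2^{-m}/(2\pi N\sqrt m)$. Hence $\beta\le1/m$.

*Convex integrands, $m\ge3$.* Let $Z$ consist of the $N^{m-1}$ points $z\in\mathbb Z^m$ with $z_1,\dots,z_{m-1}\in\{1,\dots,N\}$ and $\sum_iz_i=-1$. For each $z\in Z$ and $v\in\{0,1\}^m$, assign mass $(2N)^{1-m}$ at $(z+v)/N$. Give this mass to $F$ if $\sum_iv_i$ is even and to $G$ if it is odd.

By inclusion–exclusion, $F-G$ equals $(2N)^{1-m}$ times the sum of the indicators of the disjoint cubes $(z+[0,1)^m)/N$. So $\|F-G\|_\infty=(2N)^{1-m}$. The convex 1-Lipschitz function
$$\psi(\xi)=\max\Big\{0,-\sum_i\xi_i\Big\}\Big/\sqrt m$$
vanishes at all atoms except those with $v=0$, where it equals $1/(N\sqrt m)$. Its expectations differ by $2^{1-m}/(N\sqrt m)$. Hence $\beta\le1/(m-1)$.

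*Convex integrands, $m=2$.* Put $w=N^{-2}$, $u=\xi_1/w$, and $v=N\xi_2$. Let $F$ be uniform on $A=[0,w]\times[-1,1]$. Obtain $G$ by multiplying the density of $F$ by $1+\sin(2\pi u)\sin(2\pi v)$ on $A_+=[0,w]\times[0,1]$. Then $G=F$ outside $A_+$, while on $A_+$,
$$0\le G-F=\frac{(1-\cos2\pi u)(1-\cos2\pi v)}{8\pi^2N}\le\frac{1-u}{2\pi N}.$$
With $\eta=w/N=N^{-3}$, we have on $A_+$
$$F(\xi+\eta\mathbf 1)-F(\xi)\ge\tfrac12\min\{1/N,\,1-u\}\ge\frac{1-u}{2N}.$$
Thus $F\le G\le F(\cdot+\eta\mathbf 1)$ everywhere. So (2) holds on $\mathbb R^2$, and $d^h(F,G)\le\sqrt2\,N^{-3}$.

Now consider
$$\psi_0(\xi)=w\big[2\pi^2(u^2+v^2)+\sin(2\pi u)\sin(2\pi v)\big].$$
In the variables $(u,v)$, the Hessian of the product of sines has norm at most $4\pi^2$, so $\psi_0$ is convex. On $A$, both partial derivatives with respect to $\xi$ are at most $4\pi^2+2\pi$ in absolute value. The supremum of the tangent planes of $\psi_0$ at points of $A$ is therefore convex, agrees with $\psi_0$ on $A$, and is Lipschitz with a constant independent of $N$.

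The quadratic terms depend on one variable each and integrate to zero against $G-F$. Hence
$$\int\psi_0\,d(G-F)=\frac1{2w}\cdot w\cdot\frac w2\cdot\frac12=\frac1{8N^2}.$$
Dividing by the Lipschitz constant shows that $\beta\le2/3$. ∎

## References

[1] H. Attouch and R. J-B Wets, *Convergence des points min/sup et de points fixes*, C. R. Acad. Sci. Paris, 296 (1983), pp. 657–660.

[2] H. Attouch and R. J-B Wets, *Quantitative stability of variational systems: I. The epigraphical distance*, Trans. Amer. Math. Soc., 328 (1991), pp. 695–729.

[3] G. Beer, *Topologies on Closed and Closed Convex Sets*, Kluwer, 1993.

[4] L. de Alfaro, R. Majumdar, V. Raman, and M. Stoelinga, *Game refinement relations and metrics*, Log. Methods Comput. Sci., 4 (2008), arXiv:0806.4956.

[5] J. Deride, J. O. Royset, and F. Urrea, *A variational approach to a cumulative distribution function estimation problem under stochastic ambiguity*, arXiv:2309.00070.

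[6] J. Goubault-Larrecq, *Complete quasi-metrics for hyperspaces, continuous valuations, and previsions*, arXiv:1707.03784.

[7] E. Hlawka, *Funktionen von beschränkter Variation in der Theorie der Gleichverteilung*, Ann. Mat. Pura Appl., 54 (1961), pp. 325–333.

[8] A. Jofré and R. J-B Wets, *Variational convergence of bivariate functions: Lopsided convergence*, Math. Program., 116 (2009), pp. 275–295.

[9] G. Pagès and F. Panloup, *Kolmogorov–Smirnov distance and discrepancies versus Wasserstein distances*, arXiv:2605.03528.

[10] A. Pichler and H. Xu, *Quantitative stability analysis for minimax distributionally robust risk optimization*, Math. Program., 191 (2022), pp. 47–77.

[11] P. D. Proinov, *Discrepancy and integration of continuous functions*, J. Approx. Theory, 52 (1988), pp. 121–131.

[12] R. T. Rockafellar and S. Uryasev, *Conditional value-at-risk for general loss distributions*, J. Banking Finance, 26 (2002), pp. 1443–1471.

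[13] J. O. Royset, *Approximations and solution estimates in optimization*, Math. Program., 170 (2018), pp. 479–506.

[14] J. O. Royset, *Stability and error analysis for optimization and generalized equations*, SIAM J. Optim., 30 (2020), pp. 752–780.

[15] J. O. Royset and R. J-B Wets, *Variational theory for optimization under stochastic ambiguity*, SIAM J. Optim., 27 (2017), pp. 1118–1149.

[16] J. O. Royset and R. J-B Wets, *Lopsided convergence: An extension and its quantification*, Math. Program., 177 (2019), pp. 395–423.

[17] J. Zhang, H. Xu, and L. Zhang, *Quantitative stability analysis for distributionally robust optimization with moment constraints*, SIAM J. Optim., 26 (2016), pp. 1855–1882.
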